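# A Sharp Quadratic Threshold for Sliding-Window Masked Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for masked diffusion with a sliding attention window control the excess loss per token. The resulting KL bound grows linearly with the sequence length, so it leaves open whether a long sample has even the right token frequencies. We determine what the per-token loss guarantees. For every data distribution and every predictor with half-window $K$, the KL error on $\ell$ consecutive tokens, averaged along the sequence, is at most $\Gamma_K(\ell)$ times the excess NELBO per token. We identify the best length-independent constant $\Gamma_K(\ell)$ exactly and show that it is asymptotic to $\ell K^2/(\ell+1)$. Hence, if the optimal excess loss of a stationary source is $o(K^{-2})$, the samples converge to the source as the window grows. This rate is sharp. For any $\omega(K)\to\infty$, we construct a mixing, fully supported source with optimal excess loss at most $\omega(K)/K^2$ on which the exact risk minimizer fails: along a sequence of windows, it fills almost the whole sample with tokens that are rare in the data.

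## 1 Introduction

A masked diffusion model generates a sequence by revealing its positions in random order, drawing each token from a learned conditional distribution given the tokens already visible (Austin et al., 2021; Sahoo et al., 2024; Ou et al., 2025). On long sequences it is natural to let each prediction use only the positions within distance $K$. The predictor is trained on windows cut from real data. During generation it reads its own output, so one mistake can cause others.

Recent theory bounds the excess loss of such predictors (Anonymous, 2026; Sheriff, 2026; Huang et al., 2026). In particular, Anonymous (2026) obtains a small excess loss $\epsilon$ per token with a window that does not depend on the sequence length $L$. The guarantee for the generated distribution is a KL divergence of at most $L\epsilon$. Once $L\gg1/\epsilon$, such a bound allows the samples to look nothing like the data. How small must the loss per token be, relative to the window, for arbitrarily long samples to have the right local statistics?

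We answer this question by following the positions that one token can influence. Influence passes only to nearby positions that are revealed later, and in a random order it travels a distance of about $K^2/2$ in each direction. We prove that the expected size of the influenced set is exactly the worst-case ratio of local sampling error to excess loss. The result needs no assumption on the data and no stability assumption on the predictor.

One might expect so large an amplification to require a badly trained predictor. Our main theorem shows that it occurs, up to an arbitrarily slowly growing factor, for the exact risk minimizers of one fixed source. An excess loss of $o(K^{-2})$ guarantees consistency, while an excess loss of $\omega(K)K^{-2}$ does not, however slowly $\omega$ tends to infinity.

## 2 Related Work

Anonymous (2026) proves approximation and estimation bounds for sliding-window Transformers when the posterior logits have bounded interaction order and decay in space. Sheriff (2026) proves end-to-end bounds under a conditional mixing assumption. In both, the sequence-level KL bound contains $L$ times the per-token excess loss. Theorem 6.1 converts any such NELBO bound into a bound on local marginals that is free of $L$.

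Huang et al. (2026) study the same sampler with exact window posteriors. They show that decay of point-to-set correlations makes the KL divergence per site vanish, and they prove a converse for a class of models on random graphs. On the line, every stationary source meets this criterion of success (Section 5.2). Theorem 6.3 shows that it does not imply correct one-site marginals, and finds the rate of convergence that does.

Bechara et al. (2026) describe the optimal local denoisers of discrete diffusions. Emery (2004) examines when sequential indicator simulation, a related geostatistical method, reproduces its target statistics. In continuous spaces, marginal error bounds that are uniform in the dimension are known under additional locality or stability conditions (Cui et al., 2024; *From Local Scores to Local Laws*, 2026). Our bound uses only the window size and the population loss.

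Ross & Bagnell (2010) and Braverman et al. (2020) show that errors in left-to-right generation can be amplified by the length of the horizon. The absorbing mistake in our sharpness example comes from that literature.

We borrow several other tools. These are the any-order form of the loss (Uria et al., 2014; Ou et al., 2025), the random-past formula for entropy (Kieffer, 1975), and the counting of paths with increasing random labels (Penrose & Sudbury, 2005; Nguyen & Onak, 2008). Our counterexample uses additive secret sharing and, in the spirit of Bramson & Kalikow (1993), a sequence of widely separated scales.

## 3 Dependence cones of the sliding-window sampler

**Model.** Fix $K\ge1$. Give each site $i$ of $[L]$ or $\mathbb Z$ an independent reveal time $U_i$, uniform on $[0,1]$, and put $S_i:=\{j:U_j<U_i\}$. A *chain* is a sequence of sites with increasing reveal times in which consecutive sites are at distance at most $K$.

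The *cone* $\mathcal C_i$ consists of the sites reachable from $i$ by a chain, including $i$ itself. The *ancestors* of a set $I$ are
$$\mathrm{An}(I):=\{i:\mathcal C_i\cap I\neq\emptyset\}.$$
The expected number of $n$-step chains from or to a given site is at most $(2K)^n/n!$. Cones, and ancestor sets of finite sets, are therefore almost surely finite.

**Amplification factor.** Let $\mathcal C$ be the cone of $0$ in $\mathbb Z$ when $U_0$ is set to $0$. Define
$$\Gamma_K(\ell):=\mathbb E\,\#\{I\subset\mathbb Z: I\text{ is an interval of }\ell\text{ sites},\ I\cap\mathcal C\ne\emptyset\}.$$
In particular, $\Gamma_K(1)=\mathbb E|\mathcal C|$.

## 4 Theoretical results - dependence cones

**Theorem 4.1** (Size of the cone)**.** *For all $K,\ell\ge1$ and $x\ge0$,*
$$\mathbb P(\max\mathcal C\ge x)\le e^{eK-x/K},\qquad \Gamma_K(\ell)\le\ell+2eK^2 .$$
*For fixed $\ell$ and $K\to\infty$,*
$$\Gamma_K(\ell)=\Big(\frac{\ell}{\ell+1}+o(1)\Big)K^2 .$$

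The right edge of the cone advances about $K$ times, by an average of about $K/2$ sites. The proof is in Appendix A.

## 5 Masked Diffusion Models

Let $\mathcal A$ be a finite alphabet and $X\sim P$ a random element of $\mathcal A^L$. We measure time by the retention probability $u=\alpha_t$ of the masking process. The continuous-time sampler then reveals site $i$ at time $U_i$ and draws
$$\widehat X_i\sim p_i(\,\cdot\mid\widehat X_{S_i},U_i).$$
The predictor $p$ has *window $K$* if $p_i$ depends on the masked sequence only through positions $i-K,\dots,i+K$. It may also depend on $i$ and on time. Write $Q_p$ for the law of $\widehat X$.

### 5.1 Problem Formulation

In this parameterization, the continuous-time NELBO is
$$R(p)=\sum_{i=1}^L\mathbb E\big[-\log p_i(X_i\mid X_{S_i},U_i)\big],\tag{5.1}$$
with $X$ independent of $U$. The standard guarantee is $D_{\rm KL}(P\|Q_p)\le R(p)-H(P)$. We seek a bound on the *local error*
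$$\mathrm{Err}_\ell(p):=\frac1L\sum_{I}D_{\rm KL}(P_I\|Q_{p,I}),$$
where $I$ runs over the intervals of $\ell$ sites in $[L]$ and the subscript $I$ denotes a marginal. By convexity, the KL divergence between the expected $\ell$-gram frequencies of the data and of the samples is at most $\frac{L}{L-\ell+1}\mathrm{Err}_\ell(p)$.

### 5.2 Stationary sources

Now let $P$ be a stationary law on $\mathcal A^{\mathbb Z}$. Among predictors with window $K$, the risk is minimized by the window posterior $\pi^K$: the conditional law of $X_i$ given the visible tokens within distance $K$. The minimizer is essentially unique if $P$ has full support, meaning that every finite word has positive probability. Otherwise, fix any shift-equivariant version.

Define
$$h_K(P):=\mathbb E_U\,H\big(X_0\mid X_{S_0\cap[-K,K]}\big),\qquad \Delta_K(P):=h_K(P)-h_\infty(P).$$
Martingale convergence gives $h_K\downarrow h_\infty=\mathbb E_UH(X_0\mid X_{S_0})$. The chain rule in the order of $U$ gives $H(P_{[L]})/L\to h_\infty$, and (5.1) gives $R(\pi^K)/L\to h_K$. Thus $\Delta_K(P)$ is the optimal excess loss per token on long sequences. It tends to zero for every stationary source.

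Since ancestor sets are finite, the sampler can be run on all of $\mathbb Z$. Write $Q^K$ for the stationary law it generates with $\pi^K$. The samplers on $\mathbb Z$ and on $[L]$ can be coupled to agree at every site whose ancestors lie in $[L]$. By Theorem 4.1 with time reversed, $Q^K$ therefore describes the bulk of the sequence when $L\gg K^2$.

We call the sampler *consistent for $P$* if $Q^K_I\to P_I$ as $K\to\infty$, for every finite $I$.

## 6 Theoretical results - Masked Diffusion Models

The first result bounds the local error by the excess loss per token.

**Theorem 6.1** (Excess risk controls local error)**.** *For every law $P$ on $\mathcal A^L$, every predictor $p$ with window $K$, and every $\ell\le L$,*
$$\mathrm{Err}_\ell(p)\le\Gamma_K(\ell)\,\frac{R(p)-H(P)}{L}.\tag{6.1}$$
*For each $K$ and $\ell$, no smaller constant is valid for all $L$, $P$ and $p$, even on a binary alphabet.*

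The proof is in Appendix B. The theorem applies directly to trained Transformers. Anonymous (2026, Theorem 6.3 and Proposition A.6) considers the empirical risk minimizer $\widehat p_m$ on $m$ sequences, with smoothing parameter $\lambda$ and window $K_m=O(\log m)$. Under Assumption 5.1 of that paper, with probability at least $1-\delta$,
$$\frac{R(\widehat p_m)-H(P)}L\le\log\frac1{1-\lambda}+\widetilde O(m^{-1/2}).$$
The constants depend on $\lambda$, $\delta$ and the structural parameters, and not on $L$. Substituting into (6.1) gives the following.

**Corollary 6.2** (Length-free guarantee)**.** *On the same event,*
$$\mathrm{Err}_\ell(\widehat p_m)\le\big(\ell+O(\log^2m)\big)\Big(\log\frac1{1-\lambda}+\widetilde O(m^{-1/2})\Big).$$

**Main result.**

**Theorem 6.3** (Threshold for consistency)**.**

*(a) For every stationary $P$ and every interval $I$ of $\ell$ sites,*
$$D_{\rm KL}(P_I\|Q^K_I)\le\Gamma_K(\ell)\,\Delta_K(P).$$
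*In particular, the sampler is consistent whenever $\Delta_K(P)=o(K^{-2})$.*

*(b) Let $\omega:\mathbb N\to(0,\infty)$ tend to infinity, and let $\eta\in(0,1)$. On an alphabet $\mathcal A$ of $24$ letters, there are a subset $\mathcal F\subset\mathcal A$ and a stationary law $P$ with full support such that*
$$\Delta_K(P)\le\frac{\omega(K)}{K^2}\quad\text{for all }K\ge1,$$
*and yet*
$$P(X_0\in\mathcal F)\le\eta,\qquad\limsup_{K\to\infty}Q^K(X_0\in\mathcal F)=1 .$$
*The law $P$ is a factor of an i.i.d. process, and hence mixing.*

Part (a) is proved in Appendix B and part (b) in Appendix C.

The source in (b) has, at each of infinitely many scales $K$, a rule that two rare marks never occur at a certain distance slightly larger than $K$. Ignoring the rule costs little more than $K^{-2}$ per token, and the sampler violates it at a comparable rate. A site between the two marks sees both. The only likely explanation is a very rare regime in which the rules are suspended and most tokens lie in $\mathcal F$. The optimal predictor samples from that regime. This creates further violations, which carry the same inference through a region of length nearly $K^2$.

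## 7 Discussion

**The role of the order.** Decoded from left to right, $\pi^K$ generates the $K$-step Markov approximation of $P$, which has the correct law on every $K+1$ consecutive sites. The failure in Theorem 6.3(b) is therefore caused by the random order.

Left-to-right decoding, however, has no analogue of (6.1). Take the all-zero sequence as data. Let the predictor repeat a preceding $1$, and otherwise emit $1$ with a small probability. Its KL error at position $i$ is exactly $i$ times its excess loss per token. Random order caps the amplification at $O(K^2)$ for all predictors, but it exposes even the optimal predictor to that amplification.

**Finitely many steps.** For a sampler with $T$ parallel steps, (6.1) holds with the $T$-step loss in place of $R$ and with the constant $\min\{\Gamma_K(\ell),\ \ell+2K(T-1)\}$. See Appendix B.

## 8 Conclusion

We found the exact factor by which sliding-window masked diffusion can amplify its per-token loss into local sampling error. We also showed that $K^{-2}$ is the threshold rate for consistency on stationary sources. Theorem 6.3 does not decide the boundary case of a fixed source with $\Delta_K=O(K^{-2})$, and we have not tried to minimize the alphabet.

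## References

Anonymous. Error analysis of masked discrete diffusion under low complexity structure. Submission to ICLR 2027, 2026.

J. Austin, D. Johnson, J. Ho, D. Tarlow, and R. van den Berg. Structured denoising diffusion models in discrete state-spaces. *NeurIPS*, 2021.

A. Bechara, N. Neogi, N. Iqbal, E. J. Bekkers, and M. Esteban-Casadevall. A Boltzmann kernel for discrete diffusion: How locality and equivariance explain creativity. arXiv:2611.37573, 2026.

M. Bramson and S. Kalikow. Nonuniqueness in $g$-functions. *Israel Journal of Mathematics*, 84, 1993.

M. Braverman, X. Chen, S. Kakade, K. Narasimhan, C. Zhang, and Y. Zhang. Calibration, entropy rates, and memory in language models. *ICML*, 2020.

T. Cui, S. Liu, and X. T. Tong. Stein's method for marginals on large graphical models. Preprint, 2024.

X. Emery. Properties and limitations of sequential indicator simulation. *Stochastic Environmental Research and Risk Assessment*, 18, 2004.

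*From Local Scores to Local Laws: Limits and Guarantees of Temporal Locality in Video Diffusion.* arXiv:2612.14941, 2026.

B. Huang, R. Li, and A. Montanari. Point-to-set correlations and masked diffusions. arXiv:2612.06473, 2026.

J. C. Kieffer. A generalized Shannon–McMillan theorem for the action of an amenable group on a probability space. *Annals of Probability*, 3, 1975.

H. N. Nguyen and K. Onak. Constant-time approximation algorithms via local improvements. *FOCS*, 2008.

J. Ou et al. Your absorbing discrete diffusion secretly models the conditional distributions of clean data. *ICLR*, 2025.

M. D. Penrose and A. Sudbury. Exact and approximate results for deposition and annihilation processes on graphs. *Annals of Applied Probability*, 15, 2005.

S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.

S. S. Sahoo et al. Simple and effective masked diffusion language models. *NeurIPS*, 2024.

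F. Sheriff. End-to-end guarantees for masked diffusion models under conditional mixing. arXiv:2610.39444, 2026.

B. Uria, I. Murray, and H. Larochelle. A deep and tractable density estimator. *ICML*, 2014.

## A Proof of Theorem 4.1

**The front.** Put $r(u):=\max\{j\in\mathcal C:U_j\le u\}$. For $j\ge1$, let $\tau_j$ be the first time at which $r\ge j-K$, with $\tau_j=1$ if there is none. Almost surely,
$$j\in\mathcal C\iff U_j>\tau_j.\tag{A.1}$$
Indeed, the predecessor of $j$ on a chain lies at or to the right of $j-K$. Conversely, if a chain from $0$ reaches $[j-K,\infty)$ before time $U_j$, its first site there lies in $[j-K,j-1]$. That initial part of the chain extends to $j$.

Thus $r$ jumps exactly when a site of the *zone* $(r,r+K]$ is revealed, and it jumps to that site.

**The tail bound.** The successive positions of $r$ form a chain that moves right. Summing over all such chains,
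$$\mathbb E\,e^{r(1)/K}\le\sum_{n\ge0}\frac1{n!}\Big(\sum_{d=1}^Ke^{d/K}\Big)^n\le e^{eK}.$$
Markov's inequality gives the tail bound, and Jensen's inequality gives $\mathbb E\max\mathcal C\le eK^2$. At most $\max\mathcal C-\min\mathcal C+\ell$ intervals meet $\mathcal C$. By symmetry, $\Gamma_K(\ell)\le\ell+2eK^2$.

**The speed of the front.** Condition on the path of $r$ up to time $u$. For a site $j$ in the current zone, this imposes only the constraint $U_j\notin(\tau_j,u]$, and different sites remain independent. The intensity of a jump to $j$ is therefore $1/(1-(u-\tau_j))$.

Keep such a jump with probability $1-(u-\tau_j)$. The kept jumps of sizes $1,\dots,K$ form independent Poisson processes of rate one. Their total length $\Pi(u)$ has mean $uK(K+1)/2$ and variance at most $K^3$. Hence $\Pi(u)/K^2\to u/2$ in probability.

Fix $\gamma\in(0,1/2)$. With probability tending to one, $\Pi$ gains at least $K$ on every interval of a fixed grid of mesh at most $\gamma/2$. On that event no site stays in the zone for time $\gamma$. Until some site has stayed that long, the discarded jumps of each size have intensity at most $\gamma/(1-\gamma)\le2\gamma$. Their expected total length up to that stopping time is at most $\gamma K(K+1)$. Since $\gamma$ is arbitrary,
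$$r(u)/K^2\to u/2\quad\text{in probability, for each }u\in[0,1].\tag{A.2}$$

**Counting intervals.** Consider the interval of $\ell$ sites that starts at $\lceil xK^2\rceil$. If $0<x<1/2$, then (A.2) gives $\tau_j\to2x$ in probability for each of its sites. By (A.1), it meets $\mathcal C$ with probability tending to $1-(2x)^\ell$. If $x>1/2$, the probability tends to zero. The tail bound dominates these probabilities by $\min\{1,e^{e-x}\}$. Counting both sides of the origin,
$$\frac{\Gamma_K(\ell)}{K^2}\to2\int_0^{1/2}\big(1-(2x)^\ell\big)\,dx=\frac{\ell}{\ell+1}.\qquad\square$$

## B Proof of Theorem 6.1 and Its Consequences

**Split the excess risk among the sites.** We may assume $R(p)<\infty$. For fixed $U$, define
$$e_i:=\mathbb E_X\big[-\log p_i(X_i\mid X_{S_i},U_i)\big]-H(X_i\mid X_{S_i})\ \ge0 .$$
By (5.1) and the chain rule, $R(p)-H(P)=\sum_i\mathbb E\,e_i$.

**Restrict to the ancestors.** Fix $U$ and an interval $I$, and put $A:=\mathrm{An}(I)$. If $i\in A$, then $S_i\cap[i-K,i+K]\subset A$. Given $U$, the law of $\widehat X_A$ is therefore
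$$Q^U_A(x_A)=\prod_{i\in A}p_i\big(x_i\mid x_{S_i\cap[i-K,i+K]},U_i\big).$$
Conditioning reduces entropy, so
$$H(X_A)=\sum_{i\in A}H(X_i\mid X_{S_i\cap A})\ge\sum_{i\in A}H(X_i\mid X_{S_i}).$$
Hence $D_{\rm KL}(P_A\|Q_A^U)\le\sum_{i\in A}e_i$. Pass from $A$ to $I$ by data processing, and average over $U$ by convexity. This gives
$$D_{\rm KL}(P_I\|Q_{p,I})\le\sum_i\mathbb E\big[e_i\,\mathbf 1\{\mathcal C_i\cap I\ne\emptyset\}\big].\tag{B.1}$$

**Separate the past from the future.** Let $N_i$ be the number of intervals of $\ell$ sites that meet $\mathcal C_i$. Condition on $U_i$, on $S_i$ and on the reveal times in $S_i$. These determine $e_i$.

The remaining sites have independent times, uniform on $(U_i,1)$, and chains from $i$ use only those sites. Give fresh times with the same law to the sites of $S_i$ and of $\mathbb Z\setminus[L]$. This can only enlarge the cone, and the enlarged cone has the law of $i+\mathcal C$. Therefore
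$$\mathbb E[e_iN_i]\le\Gamma_K(\ell)\,\mathbb E\,e_i.\tag{B.2}$$
Summing (B.1) over $I$ proves (6.1).

**The constant is optimal.** Let $P$ be the point mass at $0^L$. Let $p$ output $1$ whenever its window contains a $1$. Otherwise, let it output $1$ with probability $\gamma\mathbf 1\{U_i\le u_0\}$. Then
$$R(p)-H(P)=-Lu_0\log(1-\gamma),\qquad Q_{p,I}(0^\ell)=\mathbb E\,(1-\gamma)^{\#\{i\in\mathrm{An}(I):\,U_i\le u_0\}}.$$
As $\gamma\to0$, the ratio of $\mathrm{Err}_\ell(p)$ to the excess loss per token tends to $L^{-1}\sum_i\mathbb E[N_i\mid U_i\le u_0]$. Let $u_0\to0$ and then $L\to\infty$. By monotone convergence at sites far from the ends, this average tends to $\Gamma_K(\ell)$. $\square$

**Proof of Theorem 6.3(a).** Ancestor sets in $\mathbb Z$ are finite, so (B.1) and (B.2) hold there with the same proofs. For $p=\pi^K$ we have $\mathbb E\,e_0=\Delta_K(P)$. By shift invariance, the right side of (B.1) equals
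$$\sum_i\mathbb E\big[e_0\mathbf 1\{\mathcal C_0\cap(I-i)\ne\emptyset\}\big]=\mathbb E[e_0N_0]\le\Gamma_K(\ell)\Delta_K(P).$$
Consistency follows from Theorem 4.1 and Pinsker's inequality. $\square$

**Finite-step samplers.** Divide $[0,1]$ into $T$ steps, and let $p_i$ see only the tokens revealed in earlier steps, both when sampling and in (5.1). Define $e_i$ with this loss, still subtracting $H(X_i\mid X_{S_i})$. The proof above then applies with chains that move to a later step at every link. Such chains have at most $T-1$ links, so in addition $N_i\le\ell+2K(T-1)$.

## C Proof of Theorem 6.3(b)

### C.1 The sources

**Tokens and blocks.** A token is a quadruple $(Y,B,G,F)$. Here $Y\in\{\langle,\bullet,\rangle\}$ is a *bracket*, and $B,G,F$ are bits called the *key*, the *gate* and the *flag*. Let $\mathcal F$ be the set of tokens with $F=1$. All brackets and gates are independent and uniform.

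An *$n$-block at $s$*, for $n\ge2$, is an occurrence $Y_s\cdots Y_{s+n-1}=\langle\,\bullet^{n-2}\,\rangle$. Distinct blocks are disjoint. The *parity* of a block is the sum of its keys modulo $2$.

**Levels.** Level $k\ge1$ has integer parameters $b\ge2$, $K\ge4b+2$, $D\ge1$ and real parameters $q\in(0,1/3]$, $\varepsilon,\theta\in(0,1)$. We omit their subscript $k$ when the level is clear. The level *owns* the blocks of lengths $b$, $b+1$ and $b+2$. Different levels own different lengths.

Put $g:=K+b+1$. A $(b+1)$-block at $s$ and a $(b+2)$-block at $s+g$ are *partners*. Every site of one is more than $K$ away from every site of the other, and both lie in $[s,s+K+2b+2]$.

Each level uses its own independent randomness, as follows.

1. At each site $s$ with $G_s=1$, a *lapse* begins with probability $\varepsilon$. It covers $s+1,\dots,s+D$.
2. A site is *exempt* if a lapse of this level covers it, or if an independent coin of bias $\varepsilon^2$ lands heads there.
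3. The pairs $(\xi_s,\xi'_s)$ are i.i.d. They equal $(1,0)$, $(0,1)$, $(0,0)$ with probabilities $q$, $q$, $1-2q$.
4. If $s$ is not exempt, set $V_{b,s}=0$, $V_{b+1,s}=\xi_s$ and $V_{b+2,s}=\xi'_{s-g}$. If $s$ is exempt, these three bits are independent and fair.

Draw independent fair keys. Then reset the rightmost key of each owned $n$-block at $s$ so that its parity is $V_{n,s}$. Given the lapses, the flags are independent. The flag $F_i$ is Bernoulli$(\theta_k)$, where $k$ is the highest level with a lapse covering $i$. It is Bernoulli$(\eta/2)$ if no lapse covers $i$.

Let $P_k$ be the law obtained from levels $1,\dots,k$. The law $P_0$ is i.i.d., so $\Delta_n(P_0)=0$ for all $n$.

**Likelihoods.** An *observation* $z$ assigns tokens to a finite set $O$ of sites. A block is *visible* if it lies in $O$. The observed keys of any other block are independent and fair, whatever its parity. Since the brackets are independent of $(V,G,F)$,
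$$P_k(z)=6^{-|O|}\,\mathbb E\Big[\mathbf 1\{G,F\text{ agree with }z\}\prod_{\beta}2\cdot\mathbf 1\{V_\beta=\text{parity of }\beta\text{ in }z\}\Big],\tag{C.1}$$
where $\beta$ runs over the owned visible blocks of $z$. With positive probability, all sites of $O$ are exempt through their coins at all relevant levels. Hence $P_k$ has full support.

Fix $k$ for the next two subsections. Let $P^\circ$ be $P_k$ with $\varepsilon$ set to $0$ at level $k$. Let $P^\dagger$ be $P_{k-1}$ with its flags replaced by independent Bernoulli$(\theta)$ bits. Both laws satisfy formulas of the form (C.1), and $P^\dagger$ has full support.

Under $P^\circ$, the level-$k$ bits $V$ are independent of the gates, the flags and the lower levels. Hence
$$P^\circ(z)=P_{k-1}(z)\,\Phi(z),\qquad\Phi(z):=\mathbb E\prod_{\beta\text{ visible, level }k}2\cdot\mathbf 1\{V_\beta=\text{parity of }\beta\text{ in }z\}.\tag{C.2}$$
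Call $z$ *broken* if $\Phi(z)=0$. This means that $z$ shows an odd $b$-block, or two partners that are both odd.

### C.2 The loss contributed by one level

**Lemma C.1.** *For every $n\ge1$,*
$$\Delta_n(P^\circ)\le\Delta_n(P_{k-1})+2\cdot3^{-b}\,\mathbf 1\{n\le b\}+4q^2\,\mathbf 1\{n\le2K\}.$$

*Proof.* Let $Z$ be the observation of $X\sim P^\circ$ on $S_0\cap[-n,n]$, and let $Z'$ also include site $0$. By (C.1), $P_{k-1}(z)$ depends only on the brackets, gates, flags and lower-level parities in $z$. These have the same joint law under $P^\circ$ and $P_{k-1}$. So (C.2) gives
$$h_n(P^\circ)=h_n(P_{k-1})-\psi_n,\qquad\psi_n:=\mathbb E\log\frac{\Phi(Z')}{\Phi(Z)}.$$
Consequently $\Delta_n(P^\circ)-\Delta_n(P_{k-1})=\psi_\infty-\psi_n$.

Condition on the brackets and on $U$. The logarithm vanishes unless $0$ is the last revealed site of a level-$k$ block $\beta\subset[-n,n]$. In that case its mean is
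$$\log2-H(V_\beta)+I(\xi_0;\xi_0')\,\mathbf 1\{\text{a partner of }\beta\text{ is visible in }Z\}.$$

Site $0$ is the last revealed site of a level-$k$ block with probability $3^{-b}+3^{-b-1}+3^{-b-2}\le2\cdot3^{-b}$. That block lies in $[-n,n]$ if $n>b$, and so does any partner if $n>2K$. Finally, mutual information is at most the $\chi^2$-divergence from the product of the marginals. For two bits this is the squared correlation, so $I(\xi_0;\xi'_0)\le q^2/(1-q)^2\le4q^2$. $\square$

**Lemma C.2.** *With all other parameters fixed,*
$$\sup_{n\ge1}n^2\,|\Delta_n(P_k)-\Delta_n(P^\circ)|\to0\quad\text{as }\varepsilon\to0 .$$

*Proof.* Attach the independent random variables of the construction to their sites. There is a radius $d$, independent of $\varepsilon$, such that $X_i$ is a function of the variables in $[i-d,i+d]$. If $(Y,G)=(\bullet,0)$ throughout that interval, then $X_i$ depends only on the variables at $i$.

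Call an interval of $4d$ sites a *screen* if, at time $U_0$, it is either entirely masked, or entirely visible with $(Y,G)=(\bullet,0)$ at every site. Condition on $U$ and on a given interval being a screen. The variables at different sites remain independent. Each visible token now depends only on variables on its own side of the midpoint of the screen.

Suppose that $[-n,-1]$ and $[1,n]$ each contain a screen, an event determined by the contents of the window. Then $X_0$ and the visible tokens between the two midpoints are conditionally independent of all other visible tokens. Tokens outside the window therefore give no further information about $X_0$.

Given $U_0=u$, disjoint intervals are screens independently, each with probability $(1-u)^{4d}+(u/6)^{4d}\ge7^{-4d}$. Thus
$$\Delta_n(P_k)\le2\log(24)\,\big(1-7^{-4d}\big)^{\lfloor n/(4d)\rfloor},\tag{C.3}$$
uniformly in $\varepsilon$, including $\varepsilon=0$.

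For $n<n'$, the difference $\Delta_n-\Delta_{n'}=h_n-h_{n'}$ is continuous in the marginal on $[-n',n']$. Together with (C.3), this gives $\Delta_n(P_k)\to\Delta_n(P^\circ)$ for each $n$. The bound (C.3) also controls the supremum over large $n$. $\square$

### C.3 The sampler at one level

Define a predictor $p^*$ with window $K$ as follows. On unbroken windows it is the posterior of $P^\circ$, and on broken windows it is the posterior of $P^\dagger$. It does not depend on $D$ or $\varepsilon$.

**Lemma C.3.** *The window posterior $\pi^K$ of $P_k$ converges to $p^*$ when first $\varepsilon\to0$ and then $D\to\infty$.*

*Proof.* Let $z$ be an observation inside $[-K,K]$. As $\varepsilon\to0$ we have $P_k(z)\to P^\circ(z)$. This limit is positive when $z$ is unbroken, which settles that case.

A broken $z$ requires an exempt site in the window. To first order in $\varepsilon$, this happens through a single lapse. There are $D+O(1)$ possible starting sites for that lapse, where $O(1)$ is independent of $D$. All but $O(1)$ of them give a lapse that covers the whole window and starts too far away for its gate to affect the lower levels there. Given such a lapse, the window has law $P^\dagger$. Therefore
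$$\lim_{\varepsilon\to0}\frac{P_k(z)}{\varepsilon}=\frac D2\,P^\dagger(z)+O(1).$$
Extensions of a broken observation are broken, and $P^\dagger(z)>0$. Taking ratios proves the claim. $\square$

**Lemma C.4.** *Given $b$ and $\sigma\in(0,1/6)$, there is $\kappa>0$ such that the following holds for $q=\kappa/K$ and all large $K$. In the sampler with predictor $p^*$, the window of site $0$ is broken at time $U_0$ with probability at least $1-4\sigma$.*

*Proof.*

**1. A description of the sampler.** In (C.1), add a token at one new site and sum over its key, gate and flag. The result is one third of the original probability, whether or not the new bracket completes a block. So $p^*$ gives the bracket a uniform law in every context. We may therefore draw all brackets in advance, independently of $U$.

A block is *completed* at the largest reveal time of its sites. Suppose that a level-$k$ block is being completed. If the current window is broken, the parity is fair, since $P^\dagger$ does not constrain these lengths. If the window is unbroken, (C.2) shows that a $b$-block is even. It also shows that a block of length $b+1$ or $b+2$ is odd with probability $q$, because its partner cannot lie in the window.

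Attach an independent uniform variable $W_\beta$ to each possible block. Make $\beta$ odd exactly when $W_\beta$ is at most the applicable probability, which is $0$, $q$ or $1/2$. This has two consequences.

- A block of length $b+1$ or $b+2$ with $W_\beta\le q$ is always odd.
- A $b$-block with $W_\beta\le1/2$, which we call a *relay*, is odd if it is completed at a site whose window is broken.

**2. A path of relays.** Put $a:=\lfloor K/4\rfloor$ and define cells $C_j:=((j-1)a,ja]$ for $j\ge1$. For large $K$, each cell contains at least $K/(5b)$ disjoint runs of $b$ sites. Each run is a relay with probability $3^{-b}/2$. Independently, its completion time has density $bt^{b-1}$.

Let $c:=3^{-b}\sigma^{b-1}/10$. For any time interval of length $x$ inside $[\sigma,1]$, the probability that no relay in $C_j$ is completed during that interval is at most $e^{-cKx}$.

Set $t_0:=\max\{U_0,\sigma\}$. Let $t_j$ be the latest completion time in $(\sigma,t_{j-1})$ of a relay contained in $C_j$, with $t_j:=\sigma$ if there is none. The cells are independent of one another and of $U_0$, so $\mathbb E(t_{j-1}-t_j)\le1/(cK)$.

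Take $n:=\lfloor\sigma^2cK\rfloor$. Then $\mathbb E(t_0-t_n)\le\sigma^2$, and
$$\mathbb P(t_n=\sigma)\le\mathbb P(U_0<2\sigma)+\mathbb P(t_0-t_n\ge\sigma)\le3\sigma.\tag{C.4}$$

**3. A violation beside the path.** Call $s\in[0,na-K]$ a *seed* if there are partners at $s$ and $s+g$, both completed before time $\sigma$ and both with $W_\beta\le q$. This has probability $(\sigma/3)^{2b+3}q^2$.

The event involves $2b+3$ sites, and that set meets at most $(2b+3)^2$ of its translates. For large $K$ we can therefore choose at least $c_1K^2$ values of $s$ with disjoint sets of sites. Their seed events are independent, so
$$\mathbb P(\text{no seed})\le e^{-c_2\kappa^2},$$
where $c_1,c_2>0$ depend only on $b$ and $\sigma$. Choose $\kappa$ so that this is at most $\sigma$.

**4. Propagation.** Suppose that $t_n>\sigma$ and that $s$ is a seed. Its two blocks are odd, and both lie in the window of every site of $[s+2b+2,s+K]$. This interval has at least $2a$ sites, so it contains a cell $C_j$ with $1\le j\le n$.

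The chosen relay of $C_j$ is completed at time $t_j>\sigma$, hence in a broken window, and it is odd. The chosen relay of $C_{j-1}$ is completed later. Any two sites in adjacent cells are within distance $K$, so this relay is odd too. Continuing in this way, an odd relay is completed in $C_1$ before time $U_0$. It breaks the window of site $0$.

By (C.4) and step 3, this happens with probability at least $1-4\sigma$. $\square$

### C.4 Choosing the parameters

**Continuity.** A time-independent, shift-equivariant predictor with window $K$ is a finite table of probabilities. Given $U$, the law of $\widehat X_0$ is a polynomial in this table, because $\mathrm{An}(\{0\})$ is finite. By dominated convergence, the law of $\widehat X_0$ is continuous in the table. Near a source with full support, the table $\pi^K$ is in turn continuous in the marginal on $[-K,K]$.

**One level.** Put $\omega_*:=\inf_n\omega(n)>0$ and $\sigma_k:=1/(k+6)$. Suppose that levels $1,\dots,k-1$ and a tolerance $\rho_k>0$ have been fixed, starting from $\rho_1:=\eta/4$. Choose the parameters of level $k$ in the following order.

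1. Take $b$ larger than all lengths already owned, with $2b^23^{-b}\le2^{-k}\omega_*/3$ and $2\cdot3^{-b}\le\rho_k/2$. Put $\theta:=1-\sigma_k$, and take $\kappa$ from Lemma C.4 with $\sigma=\sigma_k$.

2. Put $q:=\kappa/K$. Take $K$ so large that $q\le1/3$, Lemma C.4 applies, and
$$4q^2n^2\le2^{-k}\omega(n)/3\qquad\text{for all }n\le2K.$$
This is possible. For $n\le\sqrt K$ the left side is at most $4\kappa^2/K$. For $\sqrt K<n\le2K$ it is at most $16\kappa^2$, while $\omega(n)\to\infty$.

3. By Lemma C.4, the predictor $p^*$ produces flag $1$ with probability at least $(1-\sigma_k)(1-4\sigma_k)\ge1-5\sigma_k$. By Lemma C.3 and continuity, we can take $D$ large and then $\varepsilon$ small so that the source $P_k$ satisfies
$$Q^{K}(X_0\in\mathcal F)>1-6\sigma_k.\tag{C.5}$$
Take $\varepsilon$ small enough that also $\varepsilon D\le\rho_k/2$ and the supremum in Lemma C.2 is at most $2^{-k}\omega_*/3$.

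4. Choose $\rho_{k+1}\in(0,\rho_k/2]$ so that (C.5) holds for every stationary source that can be coupled with $P_k$ with disagreement probability at most $2\rho_{k+1}$ at each site. Continuity allows this, since $P_k$ has full support.

Lemmas C.1 and C.2 now give
$$\Delta_n(P_k)\le\Delta_n(P_{k-1})+2^{-k}\,\frac{\omega(n)}{n^2}\qquad\text{for all }n\ge1.$$
Hence $\Delta_n(P_k)\le\omega(n)/n^2$ for all $k$ and $n$.

**All levels together.** Since $\sum_k\varepsilon_kD_k<\infty$, each site is almost surely covered by lapses of only finitely many levels. The construction with all levels therefore defines a stationary law $P$, which is a factor of an i.i.d. process. Only finitely many levels own blocks that fit in a given finite set, so the argument after (C.1) shows that $P$ has full support.

Couple $P$ with $P_k$ by using the same randomness. They can differ at a site only if, for some $j>k$, the site is the right end of a level-$j$ block or is covered by a level-$j$ lapse. This has probability at most $\sum_{j>k}\rho_j\le2\rho_{k+1}$.

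For $k=0$ the coupling gives $P(X_0\in\mathcal F)\le\eta/2+2\rho_1=\eta$. For $k\ge1$, step 4 shows that the source $P$ satisfies
$$Q^{K_k}(X_0\in\mathcal F)>1-6\sigma_k .$$
The right side tends to $1$, and $K_k\ge b_k\to\infty$.

Finally, $\Delta_n=\sup_{n'>n}(h_n-h_{n'})$ is lower semicontinuous under convergence of finite marginals. Since $P_k\to P$,
$$\Delta_n(P)\le\liminf_{k\to\infty}\Delta_n(P_k)\le\frac{\omega(n)}{n^2}\qquad\text{for all }n\ge1.\qquad\square$$
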